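# PURE DIFFERENTIAL PRIVACY FROM QUADRATIC VARIATION: LOCAL SEARCH AND ADAPTIVE QUERIES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that consults private weights repeatedly usually pays for every step. We show that, under pure differential privacy, it can pay for how far each record's score moves instead. Consider any adaptive sequence of exponential mechanisms with bounded scores that are linear in the weights of $m$ public locations. Suppose that, on every run and at every location, the squared scores of the chosen actions sum to at most $Q$. A hidden modification, absent with high probability, gives privacy cost of order $\gamma(\sqrt{Q\log m}+\log m)$ at inverse temperature $\gamma$, for any number of steps. This is optimal when $Q\gtrsim\log m$ and $\gamma$ is small.

We give two consequences, whose accuracy uses a public bound on the total weight. First, every local search scheme for bounded additive losses with polynomial-size neighborhoods and a quantitative locality bound can be made purely private in polynomial time, losing a factor $1+\eta$ in its ratio and an additive term. For metric $k$-median and fixed $\eta$, this gives ratio $3+\eta$ with nearly optimal additive error $\widetilde O(k\Delta/\epsilon)$. Second, adaptively chosen linear queries can be answered in time polynomial in the domain size and total weight, either at the square-root rate known for offline queries or with error scaled to each query's second moment. For counting queries, the latter gives relative error with a polylogarithmic additive term.

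## 1 Introduction

Many private optimization problems have public losses and private weights. Each record sits at one location of a public domain, and the cost of a solution is the sum of its losses over the records. Clustering, coverage and subset selection all have this form.

Iterative algorithms read these weights many times. Anonymous (2027) keep the weights inside the algorithm and show that a lower bound on them makes each sampling step private. The costs of the steps then add up, and so do the costs of the swap decisions in their local search. For $k$-median they obtain ratio 16, an additive term of order $k^2\Delta/\epsilon$ up to logarithms, and further terms that depend on a public grouping. We ask whether a purely private algorithm has to pay for its steps at all.

Greedy coverage algorithms do not. A record's utility only increases and is bounded, so its total influence is bounded (Gupta et al., 2010; Ghazi et al., 2024). Local search has no such monotonicity. A client can be moved toward a center and away from it arbitrarily often, so its scores have both signs and an unbounded absolute sum.

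Pure privacy adds a second difficulty. Suppose a record has little effect on the actions that are chosen. It can still have a large effect on the actions that are declined, and an unlikely run of refusals then reveals it. Approximate privacy can ignore such runs, while pure privacy must cover them.

We resolve the second difficulty with *phantoms*. With small probability, the mechanism secretly draws a random location and a sign, and slightly favors or disfavors the actions that this location likes. A transcript that strongly suggests a record at $x$ is explained even better by a phantom at $x$. Only the squared scores of the chosen actions enter this comparison.

We resolve the first by changing the weights slightly. Local search gives a little more weight to records that the current solution serves well. Every improving move then pays for the squared displacement it causes, so few records can move much. The algorithm stops near a local optimum for the changed weights, where the nonprivate analysis applies as it stands.

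**Our contributions.** Below, $m$ is the domain size and $N$ is a public bound on the total weight and the objective values. Failure probabilities are constant.

- We prove that adaptive exponential mechanisms with linear scores in $[-1,1]$ and quadratic variation $Q$ can be run with pure privacy cost $O(\gamma(\sqrt{Q\log m}+\log m))$, regardless of the number of steps (Theorem 4.1). A matching lower bound holds for $Q\gtrsim\log m$ and small $\gamma$.
- Suppose a local search on bounded additive losses satisfies $J\le\alpha\,\mathrm{OPT}+\kappa\cdot(\text{largest gain of a move})$ for all nonnegative weights. We give a pure $\epsilon$-DP version with cost $(1+\eta)\alpha\,\mathrm{OPT}+\widetilde O(\kappa/(\eta\epsilon))$, in time polynomial in $N$ and the neighborhood size (Theorem 5.2). The theorem also covers maximization and auxiliary potentials. We apply it to metric $k$-median and to diversification under a matroid constraint.
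- We answer $K$ adaptive linear queries under pure privacy with error $O(\sqrt{N\log m\log(K+N)/\epsilon})$ (Theorem 6.1). A second mechanism answers each query $f\in[-1,1]^m$ with error $\sqrt{L\langle f^2,w\rangle}+L$, where $L=\mathrm{polylog}(m,N,K)/\epsilon$ (Theorem 6.2). Both run in time polynomial in $m$, $N$ and $K$.

**Organization.** Section 2 compares with earlier work, and Section 3 fixes the model. Section 4 proves the privacy theorem. Sections 5 and 6 treat local search and adaptive queries. The remaining proofs are in the appendix.

## 2 Related Work

**Charging individual records.** Gupta et al. (2010) avoid composition for monotone greedy selection under approximate privacy, and Ghazi et al. (2024) obtain pure privacy by subsampling. Our idea of retiring a record whose budget is spent comes from individual accounting (Feldman & Zrnic, 2021; Kaplan et al., 2021). Paying only for certain outcomes is the idea behind target charging (Cohen & Lyu, 2023). Those techniques give Rényi or approximate privacy.

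**Pure privacy by smoothing.** Fitzsimons (2026) attains the square-root rate for offline query release with an inefficient mechanism. Zou (2026) attains it in polynomial time by adding sparse Laplace noise to the input of a selection process. This is the work closest to Theorem 4.1, and we take from it the idea that a rare hidden perturbation can control the derivative of a transcript's probability. Zou's argument uses a uniform curvature bound proportional to the number of rounds. Our rules have no useful bound of that kind, and we perturb the selection probabilities multiplicatively instead. We use the inequality $\log(1+y)\ge y-y^2$ as in second-order regret bounds (Cesa-Bianchi et al., 2007).

**Private local search.** For $k$-median, Gupta et al. (2010) obtain ratio 6 with additive error $\widetilde O(k^2\Delta/\epsilon)$, and prove an additive lower bound of $\Omega(k\Delta\log(m/k)/\epsilon)$. Coverage-based algorithms have additive error nearly linear in $k$ with a larger constant ratio than ours, under approximate privacy (Jones et al., 2021) and pure privacy (Ghazi et al., 2024). Our additive term has one more logarithm than the latter. Zadicario & Milo (2026) run local search for diversification with a fixed number of private steps. Changing weights in favor of the current solution also underlies certified algorithms (Makarychev & Makarychev, 2020).

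**Linear queries.** For adaptive queries, private multiplicative weights gives error $\widetilde O(N^{2/3})$ under pure privacy (Hardt & Rothblum, 2010; Hardt, 2011). For a fixed workload with relative error, Ghazi et al. (2025) obtain a polylogarithmic additive term under approximate privacy and an additive term $\widetilde O(\sqrt N)$ under pure privacy.

## 3 Problem Setup

The public domain $\mathcal X$ has $m\ge2$ locations, and $w_x\in\mathbb Z_{\ge0}$ is the number of records at $x$. Two inputs are neighbors if they differ by one record. A mechanism is $(\epsilon,\delta)$-DP if $\mathbb P_w[E]\le e^\epsilon\mathbb P_{w'}[E]+\delta$ for all neighbors and events. It is pure $\epsilon$-DP if $\delta=0$. For an interactive mechanism, this must hold for the transcript with every analyst.

For a finite public set $\Theta$ and real weights $u\ge0$, let
$$J_u(\theta)=g(\theta)+\sum_xu_x\ell_x(\theta),\qquad g\ge0,\quad 0\le\ell_x\le1,$$
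with $g$ and $\ell_x$ public. Write $\mathrm{OPT}(u)$ for its minimum or maximum, according to the problem, and put $w(Z)=\sum_{x\in Z}w_x$.

Accuracy statements assume a public integer $N\ge2$ that bounds $w(\mathcal X)$ and all objective and potential values under $w$. Privacy never uses this assumption. If only the total weight is unknown, one Laplace count supplies $N$. We assume exact arithmetic and exact sampling. Throughout, $0<\epsilon,\eta\le1$ and $0<\beta\le1/2$.

## 4 Private Selection with Bounded Quadratic Variation

### 4.1 Selection Rules and Phantoms

A *selection rule* is a public object. Given the history $z$ of chosen actions, it either stops or specifies a finite set of actions. Each action $a$ has an offset $b_z(a)\in\mathbb R$ and a score vector $s_z(a)\in[-1,1]^{\mathcal X}$.

The rule has *variation at most $Q$* if every finite history $(a_1,\dots,a_T)$ satisfies
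$$\sum_{t=1}^T s_{t,x}(a_t)^2\le Q\qquad\text{for all }x,\tag{1}$$
where $s_t$ denotes the scores after $(a_1,\dots,a_{t-1})$. Actions that were not chosen do not appear in (1).

The *plain process* runs the exponential mechanism (McSherry & Talwar, 2007) at each step. It chooses $a$ with probability proportional to
$$W_z(a)=\exp\big(b_z(a)+\gamma\langle w,s_z(a)\rangle\big).$$

The *phantom process* has two more parameters, $\rho\in(0,1)$ and $\lambda\in(0,1/2]$. It first draws a secret list $\pi$ of independent uniform elements of $\mathcal X\times\{-1,1\}$. The list has length $j$ with probability $(1-\rho)\rho^j$. At each step, the process chooses $a$ with probability proportional to
$$W_z(a)\prod_{(x,\sigma)\in\pi}\big(1+\lambda\sigma s_{z,x}(a)\big).\tag{2}$$
With probability $1-\rho$ the list is empty and the two processes coincide. Accuracy can therefore be proved for the plain process.

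### 4.2 Privacy of the Whole Transcript

Let $\Lambda=\log(2m/\rho)$. Fix a history $z=(a_1,\dots,a_T)$ and a location $x$, and allow $w$ to be real. Let $\mu(\pi)$ be the probability of the list $\pi$, and let $p_\pi(w)$ be the probability of $z$ given $\pi$. Then $z$ has probability $P(w)=\sum_\pi\mu(\pi)p_\pi(w)$.

Write $y_t=s_{t,x}(a_t)$, and let $\bar y_t$ be the mean of $s_{t,x}$ under the distribution (2) at step $t$. Differentiating each factor of $p_\pi$ gives
$$\frac{\partial p_\pi}{\partial w_x}=\gamma M_\pi p_\pi,\qquad M_\pi=\sum_{t=1}^T(y_t-\bar y_t).$$
Since $|M_\pi|\le2T$, we may differentiate $P$ term by term. Let $\mathbb E_z$ denote expectation under the posterior $\mu(\pi)p_\pi/P$. Then
$$\Big|\frac{\partial\log P}{\partial w_x}\Big|\le\gamma\,\mathbb E_z|M_\pi|.\tag{3}$$

Let $\pi^+$ be $\pi$ followed by $(x,\sigma)$, where $\sigma=1$ if $M_\pi\ge0$ and $\sigma=-1$ otherwise. At step $t$, the new phantom multiplies the weight of $a_t$ by $1+\lambda\sigma y_t$ and the normalizer by $1+\lambda\sigma\bar y_t$. Using $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, together with (1),
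$$\frac{p_{\pi^+}}{p_\pi}=\prod_t\frac{1+\lambda\sigma y_t}{1+\lambda\sigma\bar y_t}\ge\exp\big(\lambda|M_\pi|-\lambda^2Q\big).$$
Also $\mu(\pi^+)=e^{-\Lambda}\mu(\pi)$, and the map $\pi\mapsto\pi^+$ is injective. Hence
$$1\ge\frac1P\sum_\pi\mu(\pi^+)p_{\pi^+}\ge\mathbb E_z\exp\big(\lambda|M_\pi|-\lambda^2Q-\Lambda\big).$$
Jensen's inequality gives $\mathbb E_z|M_\pi|\le\lambda Q+\Lambda/\lambda$.

Integrating (3) between neighboring inputs now bounds the likelihood ratio of every finite history. The bound extends to events about infinite histories by the monotone class theorem. This proves the following.

**Theorem 4.1.** *For every selection rule with variation at most $Q$, the phantom process is pure $\gamma(\lambda Q+\Lambda/\lambda)$-DP, where $\Lambda=\log(2m/\rho)$. All chosen actions may be released, and their number is unrestricted.*

In the applications we use
$$\bar Q=\max\{Q,16\Lambda\},\qquad\lambda=\sqrt{\Lambda/\bar Q},\qquad\gamma=\frac{\epsilon}{4\sqrt{\bar Q\Lambda}}.\tag{4}$$
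The privacy cost is then at most $\epsilon$. The same calibration gives approximate privacy on any domain.

**Proposition 4.2.** *Let $\mathcal X$ be arbitrary, let $w$ have finite support, and let $0<\delta\le1/e$. For a rule with variation at most $Q$ and a bounded number of steps, the plain process calibrated by (4) with $\Lambda=\log(1/\delta)$ is $(\epsilon,\delta)$-DP.*

### 4.3 Why the Phantoms Matter

The plain process has no pure guarantee in terms of $Q$. Offer the actions 0 and 1 for up to $T$ steps, with $s_x(a)=a$ and no offsets, and stop at the first 1. The variation is one. Yet the all-zero history has probability $2^{-T}$ on the empty input and $(1+e^\gamma)^{-T}$ on one record, so the privacy cost is at least $\gamma T/2$.

No other modification does better than the phantoms, up to a constant, in the following range.

**Proposition 4.3.** *Let $m\ge8$, let $Q\ge36\log(4m)$ be an integer, and let $0<\gamma\le\sqrt{\log(4m)/Q}$. There is a rule with variation $Q$ such that every pure $\epsilon$-DP mechanism within total variation distance $1/2$ of its plain process on all inputs has $\epsilon=\Omega(\gamma\sqrt{Q\log m})$.*

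## 5 Optimization by Private Local Search

### 5.1 Preserving a Locality Bound

A *local search scheme* has a public starting point, a public list of at most $D$ neighbors for each $\theta$, and a potential
$$\Phi_u(\theta)=g_\Phi(\theta)+\sum_xu_x\phi_x(\theta),\qquad g_\Phi\ge0,\quad0\le\phi_x\le1,$$
with $g_\Phi$ and $\phi_x$ public. We assume $\Phi_u\le BJ_u$ for all $u\ge0$, with $B\ge1$. Ordinary local search has $\Phi=J$ and $B=1$.

The gain $G_u(\theta,\theta')$ of a move is the decrease of $\Phi_u$ for minimization and its increase for maximization. Let $\mathrm{gap}_u(\theta)$ be the largest gain at $\theta$, or zero if no gain is positive.

The scheme has *locality bound* $(\alpha,\kappa)$, with $\alpha,\kappa\ge1$, if for all real $u\ge0$ and all $\theta$,
$$\begin{aligned}J_u(\theta)&\le\alpha\,\mathrm{OPT}(u)+\kappa\,\mathrm{gap}_u(\theta)&&\text{(minimization)},\\ \mathrm{OPT}(u)&\le\alpha J_u(\theta)+\kappa\,\mathrm{gap}_u(\theta)&&\text{(maximization)}.\end{aligned}\tag{5}$$
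An analysis that sums over test moves gives (5), with $\kappa$ equal to the total weight of those moves.

**One phase.** A phase has parameters $c\in(0,1/2]$ and $q\ge2/c$. Each location has a public counter $V_x$, initially zero, and is *retired* once $V_x\ge q$. At the current solution $\theta$, the working weights are
$$u_x=w_x\,\mathbf 1[V_x<q]\,\omega(\phi_x(\theta)),$$
where $\omega(y)=1-cy$ for minimization and $\omega(y)=1-c+cy$ for maximization.

One selection chooses between stopping, which has a fixed public utility, and moving to a neighbor $\theta'$, which has utility $G_u(\theta,\theta')$. A move adds $(\phi_x(\theta)-\phi_x(\theta'))^2$ to every counter that is not retired. The gains are affine in $w$, so a phase is a selection rule with variation at most $q+1$.

The factor $\omega$ is what keeps the retired weight small.

**Lemma 5.1.** *Suppose a phase has gone from $\theta_{\rm in}$ to $\theta$ in $T$ moves, each of gain at least one. Let $Z$ be the set of retired locations. Then*
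$$\begin{aligned}T+\tfrac{cq}2\,w(Z)&\le\Phi_w(\theta_{\rm in})&&\text{(minimization)},\\ T+\big(\tfrac{cq}2-1\big)w(Z)&\le\Phi_w(\theta)&&\text{(maximization)}.\end{aligned}$$

When the phase stops, (5) applies to the working weights. These are within a factor $1-c$ of the true weights outside $Z$. For maximization, one phase suffices. For minimization, $O(\log N)$ coarse phases first bring the cost within a constant factor of the target.

**Theorem 5.2.** *Every local search scheme with locality bound $(\alpha,\kappa)$ has a pure $\epsilon$-DP version whose output satisfies, with probability at least $1-\beta$,*
$$\begin{aligned}J_w(\widehat\theta)&\le(1+\eta)\alpha\,\mathrm{OPT}(w)+\kappa\tau&&\text{(minimization)},\\ \alpha J_w(\widehat\theta)&\ge(1-\eta)\,\mathrm{OPT}(w)-\kappa\tau&&\text{(maximization)}.\end{aligned}$$
*Here $\Lambda=\log(4m/\beta)$ and*
$$\tau=O\!\left(\frac{\log(DN/\beta)}{\epsilon}\sqrt{\Lambda\big(\Lambda+B\log N+B\eta^{-2}\big)}\right).\tag{6}$$
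*The algorithm makes $O(N\log N)$ selections among at most $D+1$ actions. On an arbitrary domain, the same bounds hold under $(\epsilon,\delta)$-DP with $\Lambda=\log(1/\delta)$, for $0<\delta\le1/e$.*

Scores and counters are needed only at occupied locations and at phantoms. The expected number of phantoms is less than one. The algorithm must be able to draw a uniform location, but it never enumerates the domain.

### 5.2 Metric $k$-Median

Let $(\mathcal X,d)$ be a public metric of diameter $\Delta$, and let $\mathrm{cost}_w(C)=\sum_xw_xd(x,C)$. Write $\mathrm{OPT}_k(w)$ for the least cost of $k$ centers. Exchanging up to $p$ centers has locality bound $(3+2/p,k)$ (Arya et al., 2004). Appendix B.3 recalls the argument.

**Corollary 5.3.** *There is a pure $\epsilon$-DP algorithm with expected running time $m^{O(1/\eta)}\mathrm{poly}(N)$ that returns a set $C$ of at most $k$ centers such that, with probability at least $1-\beta$,*
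$$\mathrm{cost}_w(C)\le(3+\eta)\,\mathrm{OPT}_k(w)+O\!\left(\frac{k\Delta\log^2(mN/\beta)}{\eta^2\epsilon}\right).$$

The additive term depends on the metric only through its size and diameter. For fixed $\eta$, it matches the lower bound of Gupta et al. (2010) up to logarithms.

### 5.3 Diversification under a Matroid Constraint

Let $\Theta$ be the bases of a public matroid of rank $r\ge3$ on a ground set $\mathcal G$. Each location $x$ specifies a nonnegative monotone submodular function $h_x$ and a pseudometric $d_x$ on $\mathcal G$. Its value for a base $S$ is
$$\ell_x(S)=h_x(S)+\sum_{\{i,j\}\subseteq S}d_x(i,j),$$
which we assume is at most one, and $g=0$. Single exchanges have locality bound $(2,r)$ (Borodin et al., 2012).

**Corollary 5.4.** *In time polynomial in $N$ and $|\mathcal G|$, a private algorithm finds a base with $J_w(S)\ge\frac{1-\eta}2\mathrm{OPT}(w)-r\tau$ with probability at least $1-\beta$. Here $\tau$ is given by (6) with $B=1$ and $D=r|\mathcal G|$. Privacy is pure for a finite public domain and approximate for an arbitrary domain.*

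## 6 Adaptive Queries to the Weights

An analyst now submits queries $f\in[-1,1]^{\mathcal X}$, each chosen after seeing the earlier answers, and wants $\langle f,w\rangle$. The mechanism maintains public weights $u$ and answers $\langle f,u\rangle$. A selection decides whether to update $u$. Declining an update has score zero, so it adds nothing to the variation.

### 6.1 The Square-Root Rate

Multiplicative weights needs $O(N^2\log m/E^2)$ updates to reach error $E$. Taking $Q$ of this order gives the first result.

**Theorem 6.1.** *There is a pure $\epsilon$-DP mechanism that answers $K$ adaptive queries in time $\mathrm{poly}(m,N,K)$. With probability at least $1-\beta$, every answer has error*
$$O\Big(\sqrt{N\log(m/\beta)\log((K+N)/\beta)/\epsilon}\Big).$$

For $K\ge N$ and constant $\beta$, this is the offline rate of Fitzsimons (2026) and Zou (2026). It is therefore optimal in the high-dimensional regime where that rate meets the packing lower bound (Hardt, 2011).

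### 6.2 Error Scaled to Each Query

To be accurate on queries that involve few records, the mechanism may need polynomially many updates. It must keep the variation small at every location nonetheless, including a location that appears in all queries.

Let $V_x$ measure the variation already spent at $x$, and set
$$\psi_x=e^{V_x}u_x^{-1/2},\qquad\Psi=\sum_x\psi_x\big(w_x+\tfrac1m+u_x\big).\tag{7}$$
We group locations by the order of magnitude of $\psi_x$. A group is updated only when its own records show that $u$ is wrong. Such an update decreases $\Psi$ even after $V_x$ is increased. Each term of $\Psi$ is at least $2e^{V_x}/\sqrt m$, so $V_x=O(\log(mN))$ everywhere.

**Theorem 6.2.** *There is a pure $\epsilon$-DP mechanism that runs for any number of rounds. In each round it receives an adaptively chosen finite list of queries and publishes positive weights $u$. With probability at least $1-\beta$, in every round and for every query $f$ of that round,*
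$$|\langle f,u-w\rangle|\le\sqrt{L\langle f^2,w\rangle}+L,\qquad L=O\!\left(\frac{\log^3(mN/\beta)+\log(mN/\beta)\log t}{\epsilon}\right),$$
*where $t$ is the number of queries submitted so far. The running time up to that round is $\mathrm{poly}(m,N,t)$.*

Up to constants, this is the Bernstein bound for a fresh sample that keeps each record with probability $1/L$. For $f\ge0$, the error is at most $\eta\langle f,w\rangle+2L/\eta$ for every $\eta\in(0,1]$.

The theorem also applies to repeated sampling. For public coefficients $a\in[0,1]^{\mathcal X}$ and a public set $S$, submit the queries $a$ and $a\mathbf 1_S$. Sampling proportionally to $u_xa_x$ then gives $S$ the same probability as sampling proportionally to $w_xa_x$, up to $O(\sqrt{L/\langle a,w\rangle})$. The samples cost no further privacy.

## 7 Conclusion

For selections with bounded linear scores on a finite domain, pure privacy can be charged to the quadratic variation of the chosen actions. Local search can keep this variation small while losing only a factor $1+\eta$ in its ratio. Multiplicative updates can keep it logarithmic while answering adaptive queries at sampling accuracy.

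We do not claim that the logarithmic factors in Theorems 5.2 and 6.2 are optimal. Theorem 5.2 requires a locality bound, and it is efficient only when the neighborhoods can be listed.

## References

Anonymous. Differentially private sampling for weighted $k$-median and row subset selection. Submitted to *ICLR*, 2027.

V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, 33(3), 2004.

A. Borodin, H. C. Lee, and Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. In *PODS*, 2012.

R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1, 1969.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. In *NeurIPS*, 2023.

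V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In *ICML*, 2024.

B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

M. Hardt. *A Study of Privacy and Fairness in Sensitive Data Analysis*. PhD thesis, Princeton University, 2011.

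M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

M. Jones, H. L. Nguyen, and T. Nguyen. Differentially private clustering via maximum coverage. In *AAAI*, 2021.

H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

K. Makarychev and Y. Makarychev. Certified algorithms: Worst-case analysis and beyond. In *ITCS*, 2020.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

R. Zadicario and T. Milo. Fast and private max-sum diversification. arXiv:2607.17196, 2026.

Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## A Proofs for Private Selection

### A.1 Approximate Privacy on Arbitrary Domains

*Proof of Proposition 4.2.* Let $w'=w+\sigma e_x$ with $\sigma=\pm1$, and put $y_t(a)=\sigma s_{t,x}(a)$. Let $\mathbb E_t$ be expectation over the action at step $t$ on input $w$. The likelihood ratio of a complete history is
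$$R=\frac{\mathbb P_w[z]}{\mathbb P_{w'}[z]}=\prod_te^{-\gamma y_t(a_t)}\,\mathbb E_te^{\gamma y_t}.$$
By (4), $\gamma\le\lambda\le1/4$. Jensen's inequality and (1) give
$$R^{\lambda/\gamma}\le e^{3\lambda^2\bar Q}\prod_t\Big(e^{-\lambda y_t(a_t)-3\lambda^2y_t(a_t)^2}\,\mathbb E_te^{\lambda y_t}\Big).$$

For $|v|\le1/4$ we have $e^v\le1+v+v^2$. We also have $e^{-v-3v^2}\le1-v-v^2$, by $\log(1+y)\ge y-y^2$ at $y=-v-v^2$. With $\nu=\mathbb E_t[\lambda y_t+\lambda^2y_t^2]$, factor $t$ therefore has conditional mean at most $(1-\nu)(1+\nu)\le1$.

Thus $\mathbb ER^{\lambda/\gamma}\le e^{3\Lambda}$. Since $\epsilon\lambda/\gamma=4\Lambda$, Markov's inequality gives $\mathbb P_w[R>e^\epsilon]\le e^{-\Lambda}=\delta$. This implies $(\epsilon,\delta)$-DP. □

### A.2 The Lower Bound

*Proof of Proposition 4.3.* We use a packing argument (Hardt & Talwar, 2010). Choose words $c_x\in\{-1,1\}^Q$ with pairwise Hamming distances at least $Q/4$. They exist because a random pair fails with probability at most $e^{-Q/8}<m^{-2}$. The rule has $Q$ steps, actions $\pm1$, no offsets, and scores $s_{t,x}(a)=ac_{x,t}$.

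Put $y=\sqrt{\log(4m)/Q}$ and $j=\lceil4y/\gamma\rceil$. Then $4y\le\gamma j\le5y\le1$. On input $je_x$, the actions are independent with means $\mu c_{x,t}$, where $\mu=\tanh(\gamma j)\ge3y$.

By Hoeffding's inequality, $c_x$ is the unique word nearest to the history except with probability $me^{-\mu^2Q/8}\le1/4$. The private mechanism gives this event probability at least $1/4$ on $je_x$. By group privacy, it gives the event probability at least $e^{-\epsilon j}/4$ on the empty input. The $m$ events are disjoint, so
$$\epsilon\ge\frac{\log(m/4)}j\ge\frac{\gamma\log(m/4)}{5y}=\Omega\big(\gamma\sqrt{Q\log m}\big).\qquad\square$$

## B Proofs for Local Search

### B.1 Algorithm and Parameters

Let $P=\lceil\log_4N\rceil$ for minimization and $P=0$ for maximization. The first $P$ phases use $(c,q)=(1/2,16B)$. The last phase uses $c=\eta/5$ and $q=4B/c^2$. Set
$$Q=P(16B+1)+100B\eta^{-2}+1,\qquad\rho=\beta/2,$$
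and take $\gamma,\lambda$ from (4). Finally, set
$$R=(P+1)(N+1),\qquad E=\gamma^{-1}\log\frac{2(D+1)R}\beta.$$

**Algorithm 1** Private local search

1. Draw the phantom list once, and let $\theta$ be the public starting point.
2. For each phase, reset all $V_x$ to zero and repeat at most $N+1$ times:
   - Form the working weights $u$ at $\theta$.
   - Give stopping utility $E+1$, and give each neighbor $\theta'$ utility $G_u(\theta,\theta')$.
   - Select an action by (2), with $W=\exp(\gamma\cdot\text{utility})$.
   - If it is stopping, end the phase. Otherwise update the counters and set $\theta\leftarrow\theta'$.
3. Return $\theta$.

### B.2 Privacy and Utility

*Proof of Lemma 5.1.* Let $\Omega(y)=\int_0^y\omega$, so that $0\le\Omega(y)\le y$ on $[0,1]$. Let $y_x$ be the current value of $\phi_x$, frozen after the move that retires $x$. Define
$$F=g_\Phi(\theta)+\sum_xw_x\Omega(y_x).$$

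For minimization,
$$\Omega(y)-\Omega(y')=\omega(y)(y-y')+\tfrac c2(y-y')^2.$$
A move therefore decreases $F$ by its gain plus $c/2$ times the increase of $\sum_xw_xV_x$. The total decrease is at least $T+(cq/2)w(Z)$. Since $F$ starts at most at $\Phi_w(\theta_{\rm in})$ and stays nonnegative, the first claim follows.

For maximization,
$$\Omega(y')-\Omega(y)=\omega(y)(y'-y)+\tfrac c2(y'-y)^2,$$
so $F$ increases by at least $T+(cq/2)w(Z)$. It starts nonnegative and ends at most at $\Phi_w(\theta)+w(Z)$. □

*Proof of Theorem 5.2.* **Privacy.** The counters are functions of the chosen actions. The coefficient of $w_x$ in the utility of a move is
$$\pm\mathbf 1[V_x<q]\,\omega(\phi_x(\theta))\big(\phi_x(\theta)-\phi_x(\theta')\big).$$
It lies in $[-1,1]$, and its square is at most the increase of $V_x$. Stopping has score zero. Hence the whole algorithm is one rule with variation at most $Q$, and Theorem 4.1 applies. For approximate privacy, omit the phantoms and use Proposition 4.2.

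**Accuracy of the selections.** With probability at least $1-\beta/2$ there is no phantom. In the plain process, a selection loses more than $E$ against the best utility with probability at most $(D+1)e^{-\gamma E}=\beta/(2R)$. There are at most $R$ selections. Assume that none loses more than $E$.

Then every chosen move has gain at least one. By Lemma 5.1, a phase makes at most $N$ moves, so it ends by choosing to stop. At that point the working weights satisfy $\mathrm{gap}_u(\theta)\le\tau_0:=2E+1$.

**Minimization.** Put $A=\alpha\,\mathrm{OPT}(w)+\kappa\tau_0$. Since $u\le w$, (5) gives $J_u(\theta)\le A$ at the end of each phase. Outside $Z$ we have $u_x\ge(1-c)w_x$. Lemma 5.1 then gives
$$J_w(\theta)\le\frac A{1-c}+w(Z)\le\frac A{1-c}+\frac{2B}{cq}J_w(\theta_{\rm in}).$$
In a coarse phase, the right side is $2A+J_w(\theta_{\rm in})/4$. After $P$ such phases, the cost is at most $8A/3+1$. The last phase ends with cost at most
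$$\frac A{1-c}+\frac c2\Big(\frac{8A}3+1\Big)\le(1+\eta)A+1.$$

**Maximization.** Here $cq/2-1\ge B/c$, so Lemma 5.1 gives $w(Z)\le cJ_w(\theta)\le c\,\mathrm{OPT}(w)$. Evaluating $J_u$ at an optimum for $w$ gives $\mathrm{OPT}(u)\ge(1-2c)\mathrm{OPT}(w)$. By (5) and $u\le w$,
$$(1-\eta)\mathrm{OPT}(w)\le\alpha J_w(\theta)+\kappa\tau_0.$$

In both cases the theorem holds with $\tau=2\tau_0+1$, which satisfies (6). □

### B.3 The Two Locality Bounds

*Proof of Corollary 5.3.* We follow Gupta & Tangwongsan (2008). States are $k$-tuples of locations, and a move replaces up to $p$ entries. Thus $D\le m^{2p}$ for $k\le m$.

Let $C$ be a state and $O$ an optimal tuple, with all entries treated as distinct. Map each $o\in O$ to a nearest entry $\nu(o)\in C$. For each $c_i$ in the image, let $O_i=\nu^{-1}(c_i)$. Let $C_i$ consist of $c_i$ and $|O_i|-1$ entries outside the image, chosen so that the $C_i$ partition $C$.

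If $|O_i|\le p$, test the exchange of $C_i$ for $O_i$ with weight one. Otherwise, test every exchange of one entry of $C_i\setminus\{c_i\}$ for one entry of $O_i$, with weight $1/(|O_i|-1)$. Each entry of $O$ is opened with total weight one, and each entry of $C$ is closed with total weight at most $1+1/p$. The tests have total weight at most $k$.

Fix a location $x$. Let $o$ be its nearest entry of $O$, and put $a=d(x,C)$ and $b=d(x,o)$.

- A test that opens $o$ changes the distance of $x$ by at most $b-a$.
- A test that does not open $o$ leaves $\nu(o)$ open, and $d(x,\nu(o))\le a+2b$. It increases the distance by at most $2b$, and only if it closes the entry serving $x$.

The weighted sum of changes is at most $(3+2/p)b-a$. Summing with weights $u_x$ proves the locality bound $(3+2/p,k)$.

Now divide distances by $\Delta$, take $p=\lceil4/\eta\rceil$, and apply Theorem 5.2 with $\eta/7$. □

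*Proof of Corollary 5.4.* We follow Borodin et al. (2012). For bases $S$ and $O$, write $A=S\cap O$, $Y=S\setminus O=\{y_1,\dots,y_t\}$ and $C=O\setminus S=\{c_1,\dots,c_t\}$. The indices can be chosen so that each $S_i=S-y_i+c_i$ is a base (Brualdi, 1969). Fix $x$ and drop it from the notation.

Submodularity, monotonicity and nonnegativity give
$$\sum_i\big(h(S_i)-h(S)\big)\ge\big(h(S\cup O)-h(S)\big)-\big(h(S)-h(A)\big)\ge h(O)-2h(S).$$

Write $d(S)$ for the sum of distances within $S$, and $d(A,Y)$ for the sum between two sets. Expanding,
$$\sum_i\big(d(S_i)-d(S)\big)-\big(d(O)-2d(S)\big)=\sum_{i\ne j}d(y_i,c_j)+d(A)+d(A,Y)-d(C).$$
The right side is nonnegative in each case:

- For $t\le1$, we have $d(C)=0$.
- For $t=2$, take $a\in A$ and use the path $c_1,y_2,a,y_1,c_2$.
- For $t\ge3$, sum $d(c_j,c_k)\le d(y_i,c_j)+d(y_i,c_k)$ over all pairs $\{j,k\}$ and $i\notin\{j,k\}$, and divide by $t-2$.

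Adding the two bounds with weights $u_x$ gives $J_u(O)\le2J_u(S)+r\,\mathrm{gap}_u(S)$. Apply Theorem 5.2. □

## C Proofs for Adaptive Queries

Fix the analyst's random coins. The queries are then functions of the chosen actions, so the analyst is part of the selection rule.

### C.1 The Square-Root Rate

*Proof of Theorem 6.1.* Set
$$\rho=\beta/2,\qquad\Lambda=\log(4m/\beta),\qquad\xi=\log\frac{4(K+N)}\beta,\qquad E=4\sqrt{N\Lambda\xi/\epsilon}.$$
If $E\ge N$, always answer zero. Otherwise let $Q=16\Lambda N^2/E^2=\epsilon N/\xi$. Then $16\Lambda\le Q\le N$, and (4) gives $\gamma=\xi/E$.

Add a dummy location on which all queries vanish. For the analysis, give it weight $N-w(\mathcal X)$. Start with uniform weights $u$ of total $N$ on the enlarged domain.

On query $f$, test $v=f$ and then $v=-f$. A test selects between declining, with $W=1$, and updating, with
$$W=\exp\big(\gamma(\langle v,w-u\rangle-2E)\big).$$
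An update multiplies $u_x$ by $e^{Ev_x/N}$, rescales the total to $N$, and restarts the two tests. When both decline, answer $\langle f,u\rangle$. After $\lfloor Q\rfloor$ updates, freeze $u$ and make no more selections. The variation is at most $Q$, so Theorem 4.1 gives privacy.

There are at most $2(K+N)$ tests. In the plain process, a test updates when $\langle v,w-u\rangle<E$, or declines when $\langle v,w-u\rangle>3E$, with probability at most $e^{-\xi}$. With probability at least $1-\beta$, there is no phantom and no such mistake.

On this event, Hoeffding's lemma shows that each update decreases $\mathrm{KL}(w/N\,\|\,u/N)$ by at least $E^2/(2N^2)$. The divergence starts at most at $\log(m+1)\le\Lambda$. Hence there are at most $Q/8$ updates, the mechanism never freezes, and each error is at most $3E$. □

### C.2 Algorithm and Parameters for Theorem 6.2

Write $\bar w_x=w_x+1/m$. Set
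$$M=\sqrt m\,(N+2),\qquad I=\lceil\log_2(mM^2)\rceil+1,\qquad H=\lceil\log_2(4\sqrt{N+2})\rceil,$$
$$\xi=\log\frac{3I(8M^2+2)}\beta,\qquad Q=144\log(M\sqrt m),\qquad\rho=\beta/3,$$
and take $\gamma,\lambda$ from (4). Start with $u_x=1/m$ and $V_x=0$, and define $\psi_x$ by (7).

The mechanism maintains the public condition
$$\psi_x(1/m+u_x)\le M\qquad\text{for all }x.\tag{8}$$
If an update violates (8), or the number of updates exceeds $8M^2$, it freezes $u$ and makes no more selections.

Condition (8) implies $e^{V_x}\le M\sqrt m/2$ and $1/M\le\psi_x\le mM$. Hence at most $I$ of the groups $\mathcal X_j=\{x:2^j\le\psi_x<2^{j+1}\}$ are nonempty.

**Testing a vector.** For $v\in[-1/2,1/2]^{\mathcal X}$, the margin of group $j$ is
$$\Gamma_j(v)=\sum_{x\in\mathcal X_j}\big[v_x(\bar w_x-u_x)-v_x^2(\bar w_x+u_x)\big].$$
The $i$th test of the whole run selects a set $A$ of nonempty groups. With $p_i=1/(i(i+1))$ and $e_j=\exp(\gamma(\Gamma_j(v)-1)-\xi)$, its weights are
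$$W(\varnothing)=1,\qquad W(A)=p_i\prod_{j\in A}e_j\quad(A\ne\varnothing).$$
If $A\ne\varnothing$, then for every $j\in A$ and $x\in\mathcal X_j$ it performs the update
$$y_x=\frac{2^jv_x}{4\psi_x},\qquad u_x\leftarrow u_xe^{2y_x},\qquad V_x\leftarrow V_x+y_x^2,\tag{9}$$
and afterwards recomputes the groups.

**One round.** For each submitted $f$, test $-f^2/2$ and the vectors $\pm2^{-h}f$ for $1\le h\le H$. Restart this sweep after any update. Publish $u$ when a whole sweep makes no update.

The phantom factors in (2) also split over the groups. Conditional on being nonempty, $A$ therefore has a product distribution conditioned on being nonempty, and it can be sampled one group at a time. Through $t$ queries there are at most $(t+8M^2+1)\,t\,(2H+1)$ tests, so the running time is polynomial.

### C.3 Privacy and Accuracy

*Proof of Theorem 6.2.* **Privacy.** The score of $x$ is $v_x-v_x^2$ if its group is selected, and zero otherwise. In (9),
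$$|v_x|/8\le|y_x|\le|v_x|/4\le1/8,$$
so the squared score is at most $144y_x^2$. Before each update, $V_x\le\log(M\sqrt m/2)$ by (8), and the update adds at most $1/64$. The variation is thus at most $Q$ on every history, and Theorem 4.1 applies.

**The potential.** The update multiplies $\psi_x$ by $e^{-y_x+y_x^2}$ and $\psi_xu_x$ by $e^{y_x+y_x^2}$. For $|y|\le1/8$ we have $e^{\pm y+y^2}\le1\pm y+3y^2$. Updating group $j$ therefore changes $\Psi$ by at most
$$\sum_{x\in\mathcal X_j}\psi_x\big[-y_x(\bar w_x-u_x)+3y_x^2(\bar w_x+u_x)\big]\le-\frac{2^j}4\,\Gamma_j(v),$$
where we used $\psi_xy_x=2^jv_x/4$ and $|y_x|\le|v_x|/4$.

Call an update *sound* if all selected groups have margin at least one. A sound update decreases $\Psi$ by at least $1/(8M)$. Initially $\Psi\le M$. As long as all updates are sound, (8) holds, there are at most $8M^2$ updates, and the mechanism does not freeze.

**All updates are sound.** Consider the plain process, and condition on the history before test $i$. A group with margin below one has $e_j\le e^{-\xi}$. Removing $j$ from a set with at least two elements divides its weight by $e_j$. Hence
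$$\mathbb P[j\in A]\le e^{-\xi}\big(p_i+\mathbb P[A\ne\varnothing]\big).$$
Sum over groups and over the tests up to the first unsound update. We have $\sum_ip_i=1$, and these tests include at most $8M^2+1$ updates. An unsound update therefore occurs with probability at most $Ie^{-\xi}(8M^2+2)=\beta/3$.

**Large margins are detected.** Put
$$K_i=I+\gamma^{-1}\Big(I\xi+\log\frac3{\beta p_i^2}\Big).$$
If $\sum_j\Gamma_j(v)>K_i$, the set of all nonempty groups has weight at least $3/(\beta p_i)$. The empty set is then selected with probability at most $\beta p_i/3$. These probabilities sum to at most $\beta/3$.

**The error bound.** With probability at least $1-\beta$, there is no phantom and neither failure occurs. Consider the last sweep of a round, and let $K\ge1$ be the largest $K_i$ used so far. Every vector in that sweep satisfies
$$\langle v,\bar w-u\rangle\le\langle v^2,\bar w+u\rangle+K.\tag{10}$$

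Taking $v=-f^2/2$ and using $f^4\le f^2$ gives $\langle f^2,u\rangle\le3\langle f^2,\bar w\rangle+4K$. With $S=\langle f^2,w\rangle+1+K$, this yields $\langle f^2,\bar w+u\rangle\le4S$.

Since $1/(N+2)\le K/S\le1$, some $h\in\{1,\dots,H\}$ satisfies $\frac14\sqrt{K/S}<2^{-h}\le\frac12\sqrt{K/S}$. Applying (10) to $\pm2^{-h}f$ gives
$$|\langle f,\bar w-u\rangle|\le4S\,2^{-h}+K2^h\le6\sqrt{KS}.$$
Finally $|\langle f,\bar w-w\rangle|\le1$, so
$$|\langle f,u-w\rangle|\le6\sqrt{K\langle f^2,w\rangle}+10K.$$

The quantities $I$, $\xi$ and $\epsilon/\gamma$ are all $O(\log(mN/\beta))$, and $\log i=O(\log(mNt))$. Taking $L=36K$ proves the theorem. □
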